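# Differentially Private E-values from Likelihood Ratios Alone: Sharp Rates and a Two-Bit Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, the optimal e-value for a simple hypothesis test on i.i.d. data is the product of the observed likelihood ratios. The optimal $\varepsilon$-differentially private e-value of Jacobsen et al. also needs a clipping range computed from the hypotheses, and they ask whether such tuning can be avoided when $\varepsilon=o(1)$. We show that it cannot, for mechanisms that see only the likelihood ratios and must be valid for every pair of hypotheses. We find the exact optimal rate of these mechanisms on every pair. The best fraction of the tuned rate that they can guarantee is exactly $1-b^2$, where $\varepsilon b^2=1-b-\log b$. This fraction is $\varepsilon+O(\varepsilon^2)$.

We then give the mechanism advice, which may be any function of the hypotheses. If the advice takes at most three values, the guaranteed fraction still tends to zero with $\varepsilon$. With four values, it is at least a positive absolute constant.

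## 1 Introduction

Suppose that $n$ observations are drawn i.i.d. from either a null $\mathbb P$ or an alternative $\mathbb Q$. An *e-variable* for $\mathbb P$ is a statistic $E\ge0$ with $\mathbb E^{\mathbb P}[E]\le1$, and its *e-power* is $\mathbb E^{\mathbb Q}[\log E]$. A mechanism is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if replacing one observation changes the probability of every output event by a factor of at most $e^\varepsilon$ [5].

Jacobsen, Gonzalez, Brown, Fawaz and Ramdas [9] determined the largest asymptotic e-power per observation under $\varepsilon$-DP, which we denote by $\mathfrak R$. Their mechanism clips the likelihood ratio $L=d\mathbb Q/d\mathbb P$ to an interval found by integrating over both distributions. Since these integrals may be intractable, they also give a distribution-independent statistic, tsLR, which guarantees a fraction of roughly $\min(\varepsilon/10,1/2)$ of $\mathfrak R$. They leave open whether any distribution-independent e-variable keeps up with $\mathfrak R$ as $\varepsilon\to0$.

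The term is used informally in [9]. We formalize it as follows.

**Definition 1.1.** A *distribution-independent $\varepsilon$-DP e-variable* is an $\varepsilon$-DP mechanism $\mathcal M:[0,\infty]^n\to[0,\infty)$ such that, for every pair $(\mathbb P,\mathbb Q)$, the output $\mathcal M(L(X_1),\dots,L(X_n))$ is an e-variable for $\mathbb P$.

This includes the privatized tsLR. It also includes mechanisms that process the observed ratios jointly, for instance to learn a clipping range. It excludes mechanisms that integrate against, or simulate from, the hypotheses.

Two coins show why independence has a cost. Let $\mathbb P$ be fair and let $\mathbb Q$ have heads probability $(1+\delta)/2$, with $\delta$ much smaller than $\varepsilon$. No clipping is needed, so $\mathfrak R\ge\delta^2/2$. Under $\mathbb Q$, the ratio $L$ has mean $1+\delta^2$. Replacing it by $1/2$ with probability $2\delta^2$ brings its mean below one, which makes it the likelihood ratio of *another* testing problem under that problem's null. Group privacy then limits the rate to $2\varepsilon\delta^2$. We determine the exact size of this loss and how much information is needed to remove it.

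Apart from [9], the closest work is that of Canonne et al. [2]. They show that a distribution-dependent clipped test has optimal sample complexity up to constants, which can be far below the generic sample-and-aggregate bound [13]. Csillag and Mesquita [4] privatize e-values of bounded log-sensitivity, Saha and Ramdas [14] optimize e-values under local privacy and boundedness constraints, and Kuang et al. [10] treat Gaussian DP. We know of no earlier lower bound that separates distribution-independent mechanisms from tuned ones.

Our contributions are:

- The exact optimal rate $\mathfrak U$ of distribution-independent e-variables on every pair, and one mechanism that attains it on all pairs (Theorem 2.1). For $\varepsilon\le1$, it is within constant factors of $\varepsilon$ times the squared Hellinger distance (Proposition 2.3).
- The exact worst-case value of $\mathfrak U/\mathfrak R$ for every $\varepsilon>0$ (Theorem 2.2). Under Definition 1.1, this answers the question of [9] negatively.
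- A threshold for advice about the hypotheses. Three advice values cannot guarantee a fraction of $\mathfrak R$ that is independent of $\varepsilon$, and four can (Theorems 3.1 and 3.2).
- Matching first-order bounds, as the level tends to zero, on the expected stopping times of distribution-independent private sequential tests (Theorem 4.1).

The advice threshold has a topological cause. Problems that can be confused with each other must receive different advice, so advice is a graph coloring. We bound the number of colors using maps into spheres, in the tradition of Lovász [12]. A similar gap between three and four colors is known for continuous and finitary colorings of lattices [6, 7].

### Preliminaries and Notation

A *pair* consists of distributions $\mathbb P\ne\mathbb Q$ on a common measurable space. Given densities $p,q$, we set $L=q/p\in[0,\infty]$, $L_i=L(X_i)$ and $H^2=\int(\sqrt p-\sqrt q)^2$. The *log-sensitivity* of a positive statistic is the largest change in its logarithm when one observation is replaced.

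A *null law* is a law $\mu$ on $[0,\infty)$ with mean at most one, other than the point mass at $1$. Every null law is the law of $L$ under $\mathbb P$ for some pair. Indeed, take $\mathbb P=\mu$, and let $\mathbb Q$ be $\ell\,\mu(d\ell)$ with the remaining mass placed at $\infty$. We identify $\mu$ with this pair.

We use two facts from [9, Theorems 2.1–2.4]. First, there is $c\in[e^{-\varepsilon},1]$ such that $h_c(\ell)=\min\{ce^\varepsilon,\max\{c,\ell\}\}$ satisfies
$$
\mathbb E^{\mathbb P}[h_c(L)]=1,\qquad \mathfrak R=\mathbb E^{\mathbb Q}[\log h_c(L)]>0. \tag{1}
$$
Second, every positive statistic $h$ of one observation with $\sup h\le e^\varepsilon\inf h$ satisfies
$$
\mathfrak R\ge\mathbb E^{\mathbb Q}[\log h]-\log\mathbb E^{\mathbb P}[h]. \tag{2}
$$

For a continuous $g:[0,\infty)\to\mathbb R$ with finite slope at infinity, write
$$
\langle g\rangle=\mathbb E^{\mathbb P}[g(L)]+\mathbb Q(L=\infty)\lim_{\ell\to\infty}g(\ell)/\ell .
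$$
This functional is linear and monotone. It satisfies $\langle\ell-1\rangle=0$ and $\langle(\sqrt\ell-1)^2\rangle=H^2$. If $g$ is continuous on $[0,\infty]$, then $\langle\ell g(\ell)\rangle=\mathbb E^{\mathbb Q}[g(L)]$.

Appendix A collects elementary estimates, and Appendix B contains deferred proofs.

## 2 Batch Setting

### 2.1 Characterization of the Distribution-Independent Rate

For $\lambda\in[0,1)$, define
$$
f_\lambda(\ell)=\min\{1-\lambda+\lambda\ell,\ (1-\lambda)e^\varepsilon\},\qquad f_\lambda(\infty)=(1-\lambda)e^\varepsilon,
$$
and put
$$
J(\lambda)=\mathbb E^{\mathbb Q}[\log f_\lambda(L)],\qquad \mathfrak U=\max_{0\le\lambda<1}J(\lambda).
$$
The statistic $\mathrm{tsLR}_{\varepsilon/2}$ of [9] is the member of this family with $\lambda=1-e^{-\varepsilon/2}$.

The function $J$ is continuous and concave, with $J(0)\ge0$ and $J(\lambda)\le\varepsilon+\log(1-\lambda)$. It therefore has a maximizer $\lambda^*\in[0,\bar\lambda]$, where $\bar\lambda=1-e^{-\varepsilon}$.

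**Theorem 2.1.** Let $\varepsilon>0$ and $n\ge1$.

(a) For every distribution-independent $\varepsilon$-DP e-variable $E$ and every pair,
$$
\mathbb E^{\mathbb Q}\left[\frac{E}{\prod_{i=1}^nf_{\lambda^*}(L_i)}\right]\le1,\qquad\text{and hence}\qquad\mathbb E^{\mathbb Q}[\log E]\le n\mathfrak U .
$$

(b) There is a distribution-independent $\varepsilon$-DP e-variable such that, for every pair,
$$
\mathbb E^{\mathbb Q}[\log E]\ge n\mathfrak U-3\log(1+n\mathfrak U)-4 .
$$

Part (a) is a private version of the numeraire property [11]. Without the cap in $f_\lambda$, the formula for $\mathfrak U$ is the familiar dual of KL projection onto a mean constraint [8].

To compare $\mathfrak U$ with $\mathfrak R$, let $\psi(\lambda)=\lambda-\log(1-\lambda)$.

**Theorem 2.2.** Let $\varepsilon>0$, and let $\lambda_0\in(0,1)$ be the unique solution of $\psi(\lambda_0)=\varepsilon(1-\lambda_0)^2$. Then
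$$
\inf_{\mathbb P\ne\mathbb Q}\frac{\mathfrak U}{\mathfrak R}=\rho(\varepsilon):=1-(1-\lambda_0)^2 .
$$
The infimum is approached by pairs on three points.

The function $\rho$ is increasing. It satisfies $\rho(\varepsilon)=\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$, and $1-\rho(\varepsilon)\sim(\log\varepsilon)/(2\varepsilon)$ as $\varepsilon\to\infty$. Some rounded values follow.

| $\varepsilon$ | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $\rho(\varepsilon)$ | 0.088 | 0.305 | 0.447 | 0.594 | 0.757 |

For small $\varepsilon$, the rate also has a simple description on every pair.

**Proposition 2.3.** If $\varepsilon\le1$, then $\varepsilon H^2/4\le\mathfrak U\le9\varepsilon H^2$.

Theorem 2.2 and Proposition 2.3 are proved in Appendix B.

These bounds also constrain classical tests. Let $\varphi$ be an $\varepsilon$-DP test based on $L_1,\dots,L_n$ that has level $\alpha$ for every pair, with $\varepsilon\le1$. Applying Theorem 2.1(a) to $\frac12+\frac{\varphi}{2\alpha}$ shows that power $1/2$ on a given pair requires
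$$
n\ge\frac{\log(1/(4\alpha))}{18\,\varepsilon H^2}.
$$
For fixed $\alpha<1/4$, this is the order $1/(\varepsilon H^2)$ of the sample-and-aggregate bound. Thus every improvement on that order in [2] depends on knowing more than the observed ratios.

### 2.2 Constructing the Least Favorable Null

The least favorable null is obtained by moving the largest likelihood ratios to zero and then reweighting. Write $u(\ell)=1-\lambda^*+\lambda^*\ell$ for finite $\ell$.

**Lemma 2.4.** Let $L$ have its law under $\mathbb Q$. There are a random variable $L'$ coupled with $L$ and a null law $\mu^*$ such that $L'$ has density $u$ with respect to $\mu^*$, and
$$
e^{\varepsilon\mathbf 1\{L\ne L'\}}u(L')=f_{\lambda^*}(L)\quad\text{almost surely}.
$$

*Proof.* With $t=\lambda/(1-\lambda)$, we have
$$
J(\lambda)=\mathbb E[\min\{\log(1+tL),\varepsilon\}]-\log(1+t)\qquad(t>0).
$$

Suppose first that $\lambda^*>0$. Let $t^*$ be the corresponding value of $t$, and put $\tau=(e^\varepsilon-1)/t^*$. The one-sided derivatives at $t^*$ may be taken inside the expectation, since $\ell/(1+t\ell)\le1/t$. Optimality gives
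$$
\mathbb E[L/u(L);\,L<\tau]\le1\le\mathbb E[L/u(L);\,L\le\tau].
$$
Set $L'=L$ when $L<\tau$, and $L'=0$ when $L>\tau$. When $L=\tau$, randomize between these choices so that $\mathbb E[L'/u(L')]=1$.

The identity $(1-\lambda^*)/u(\ell)+\lambda^*\ell/u(\ell)=1$ then gives $\mathbb E[1/u(L')]=1$. So reweighting the law of $L'$ by $1/u$ produces a probability law $\mu^*$ with mean one. The required identity holds because $f_{\lambda^*}=u$ on $[0,\tau]$ and $f_{\lambda^*}=e^\varepsilon u(0)$ on $[\tau,\infty]$.

Now suppose that $\lambda^*=0$. The inequality $J(\lambda)\le J(0)$ gives
$$
\mathbb E[\min\{\log(1+tL),\varepsilon\};\,L<\infty]\le t.
$$
Dividing by $t$ and applying Fatou's lemma as $t\to0$ yields $\mathbb E[L;L<\infty]\le1$. Let $L'=L$ when $L$ is finite and $L'=0$ otherwise, and let $\mu^*$ be the law of $L'$.

In either case $\mu^*$ is not the point mass at $1$, since that would force $\mathbb P=\mathbb Q$. ∎

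### 2.3 Bounding the Rate

The next lemma is a multiplicative form of the coupling bound in [9, Lemma 2.1.1]. Related coupling arguments appear in [1, 2].

**Lemma 2.5.** Let $\mathcal M\ge0$ be $\varepsilon$-DP with mean at most one under $\mu^n$. Let $(L_i,L_i')$ be i.i.d. with marginals $\nu,\nu'$, where $\nu'$ has density $u$ with respect to $\mu$. Then
$$
\mathbb E\left[\frac{\mathcal M(L_{1:n})}{\prod_i e^{\varepsilon\mathbf 1\{L_i\ne L_i'\}}u(L_i')}\right]\le1 .
$$
Consequently,
$$
\mathbb E^{\nu^n}[\log\mathcal M]\le n\big(\mathrm{KL}(\nu'\|\mu)+\varepsilon\,\mathrm{TV}(\nu,\nu')\big). \tag{3}
$$

*Proof.* Let $m(\ell_{1:n})$ be the mean output on input $\ell_{1:n}$. Group privacy gives
$$
m(L_{1:n})\le m(L'_{1:n})\prod_ie^{\varepsilon\mathbf 1\{L_i\ne L_i'\}}.
$$
The expectation in the lemma is therefore at most $\mathbb E[m(L'_{1:n})/\prod_iu(L_i')]\le\int m\,d\mu^n\le1$. For (3), use a maximal coupling and Jensen's inequality. ∎

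A distribution-independent e-variable must be valid under $\mu^*$. Lemmas 2.4 and 2.5, followed by Jensen's inequality, therefore prove Theorem 2.1(a).

### 2.4 Matching the Rate

We first make the Laplace correction of [4, 9] free of tuning parameters.

**Lemma 2.6.** Let $V>0$ have log-sensitivity at most $\varepsilon$. Put $Y=\log V+Z$ with independent $Z\sim\mathrm{Lap}(1)$, and define
$$
\Pi(V)=\int_0^1(1-\theta^2)e^{\theta Y}\,d\theta .
$$
Then $\Pi(V)$ is $\varepsilon$-DP, and it is an e-variable for every null for which $V$ is one. For every $s\in(0,1]$,
$$
\log\Pi(V)\ge(1-2s/3)Y+\log(s^2/2).
$$

*Proof.* Privacy follows by post-processing the Laplace mechanism. Validity follows from $\mathbb E[e^{\theta Z}]=(1-\theta^2)^{-1}$ and $\mathbb E[V^\theta]\le1$.

For the lower bound, restrict the integral to $[1-s,1]$ and replace $1-\theta^2$ by $1-\theta$. This weight has total mass $s^2/2$ and normalized mean $1-2s/3$. Now apply Jensen's inequality. ∎

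*Proof of Theorem 2.1(b).* We average over $\lambda$, as in universal portfolios [3] and their private version [4]. Let
$$
W=\frac1{\bar\lambda}\int_0^{\bar\lambda}\prod_{i=1}^nf_\lambda(L_i)\,d\lambda,\qquad E=\Pi(W).
$$
Since $f_\lambda(\ell)\le1-\lambda+\lambda\ell$ for finite $\ell$, the statistic $W$ is an e-variable for every pair. Since $f_\lambda$ takes values in $[1-\lambda,(1-\lambda)e^\varepsilon]$, the log-sensitivity of $W$ is at most $\varepsilon$.

Fix $s\in(0,1]$. The interval $I=(1-s)\lambda^*+s[0,\bar\lambda/2]$ occupies a fraction $s/2$ of $[0,\bar\lambda]$. By Lemma A.1(v) and concavity, $J\ge(1-s)\mathfrak U$ on $I$.

Let $\xi_s(\ell)$ be the average of $\log f_\lambda(\ell)$ over $\lambda\in I$. Then $|\xi_s|\le\varepsilon$ and $\mathbb E^{\mathbb Q}[\xi_s(L)]\ge(1-s)\mathfrak U$. Jensen's inequality gives
$$
\log W\ge\sum_i\xi_s(L_i)+\log(s/2), \tag{4}
$$
and Lemma 2.6 gives
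$$
\log E\ge(1-2s/3)\Big(\sum_i\xi_s(L_i)+Z\Big)+\log(s^3/4). \tag{5}
$$
The e-power is thus at least $n\mathfrak U-\frac53sn\mathfrak U+3\log s-\log4$. Taking $s=1/(1+n\mathfrak U)$ finishes the proof. This choice enters only the analysis. ∎

## 3 Testing with Advice

### 3.1 Measuring Knowledge of the Hypotheses

By (1), knowing the single real number $c$ is enough to attain $\mathfrak R$. We now ask how much of the rate survives when only finitely many messages about the hypotheses are allowed.

**Definition 3.1.** A *$K$-advice scheme* specifies, for each $n$, nonnegative $\varepsilon$-DP mechanisms $\mathcal M_n^1,\dots,\mathcal M_n^K$ on $[0,\infty]^n$. It also assigns to each pair an index $k=k_n(\mathbb P,\mathbb Q)$ such that $E_n=\mathcal M_n^k(L_{1:n})$ is an e-variable for $\mathbb P$. Its *ratio* is
$$
\inf_{\mathbb P\ne\mathbb Q}\ \liminf_{n\to\infty}\frac{\mathbb E^{\mathbb Q}[\log E_n]}{n\mathfrak R}.
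$$
Let $\rho_K(\varepsilon)\le1$ be the supremum of the ratio over all $K$-advice schemes.

Each mechanism needs to be valid only on the pairs assigned to it. The assignment is arbitrary and need not be computable or measurable. Section 2 shows that $\rho_1=\rho$.

**Theorem 3.1.** For every $\varepsilon>0$, we have $\rho_2(\varepsilon)\le80\varepsilon$. For $\varepsilon\le1/e$,
$$
\rho_3(\varepsilon)\le160\big(\varepsilon\log(1/\varepsilon)\big)^{1/3}.
$$

**Theorem 3.2.** There are absolute constants $c_0,C_0>0$ with the following property. For every $\varepsilon>0$, there is a $4$-advice scheme, whose advice does not depend on $n$, such that for all pairs and all $n$,
$$
\mathbb E^{\mathbb Q}[\log E_n]\ge c_0\,n\mathfrak R-C_0 .
$$

Both proofs use a proxy for $\mathfrak R$. Define
$$
\phi(\ell)=\max\{-\varepsilon,\min\{\varepsilon,\ell-1\}\},\qquad\sigma=\langle(\ell-1)\phi(\ell)\rangle .
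$$
For $\varepsilon\le1$, Lemma A.2 gives $\sigma/4\le\mathfrak R\le\sigma$.

### 3.2 Lower Bound on the Amount of Advice

We construct a long chain of problems in which each alternative resembles the next null. A three-coloring forces a certain angle to keep turning along this chain. However, the ends of the chain are also joined by a short detour through easier problems, along which the angle cannot turn far.

*Proof of Theorem 3.1.* Fix $\Delta\le1/40$ and an integer $T\ge1$ with $\varepsilon(T+1)\le\Delta$. Both will be chosen below. Suppose that a scheme has ratio greater than $40\Delta$.

**A family of problems.** Put $S=T^2/\Delta$ and $\Theta=[0,T]\times[1,S]$. For $\delta>0$, write $m_s=(s-1)\delta^2/(4\varepsilon\Delta)$. For $(x,s)\in\Theta$, define three laws by the table below, placing all remaining mass at $1$.

| Law | Mass at $0$ | Mass at $1\pm\delta$ | Mass at $1\pm\Delta$ |
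|---|---|---|---|
| $a_{x,s}$ | $x\delta^2/2$ | $(1\pm x\delta)/4$ | $m_s$ |
| $b_{x,s}$ | $(x+1)\delta^2/2+2m_s\Delta^2$ | $(1\pm(x+1)\delta)/4$ | $(1\pm\Delta)m_s$ |
| $\nu_{x,s}$ | $0$ | $(1\pm(x+1)\delta+x\delta^2)/4$ | $(1\pm\Delta)m_s$ |

Take $\delta<\varepsilon$ small enough that $(T+1)\delta\le1/2$ and that these are probability laws throughout $\Theta$.

The laws $a_{x,s}$ and $b_{x,s}$ have mean one, so they are null laws. The alternative paired with $a_{x,s}$ is $\nu_{x,s}$. The chain comes from the identity
$$
b_{x,1}=a_{x+1,1}\qquad(0\le x\le T-1). \tag{6}
$$
The pair $a_{x,s}$ has $\sigma\ge\delta^2/2+2m_s\varepsilon\Delta=s\delta^2/2$. Its rate therefore satisfies $\mathfrak R\ge s\delta^2/8$.

**Nearby problems need different advice.** Color each pair by its advice. If the advice depends on $n$, use its limit along a fixed free ultrafilter. In either case, two pairs of the same color receive the same advice for infinitely many $n$.

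Give $\Theta$ the path metric $d$ with length element
$$
\frac{|dx|}{\sqrt{\Delta s}}+\frac{|ds|}{\Delta^2s}.
$$
We claim that
$$
d(\theta,\theta')<1\quad\Longrightarrow\quad a_\theta\text{ and }b_{\theta'}\text{ have different colors}. \tag{7}
$$

Write $\theta=(x,s)$ and $\theta'=(x',s')$. Along a path of length less than one, the logarithm of the second coordinate changes by less than $\Delta^2$. That coordinate thus stays below $2s$, and
$$
|s'-s|\le2\Delta^2s,\qquad |x'-x|^2\le2\Delta s .
$$

Obtain $\nu'$ from $b_{\theta'}$ by replacing its masses at $1\pm\delta$ with those of $b_\theta$. The replaced masses are at least $1/8$, so bounding KL by $\chi^2$ gives
$$
\mathrm{KL}(\nu'\|b_{\theta'})\le(x-x')^2\delta^2\le2\Delta s\delta^2 .
$$
The total variation distance is at most the sum of the absolute differences at atoms other than $1$. Hence
$$
\varepsilon\,\mathrm{TV}(\nu_\theta,\nu')\le\varepsilon(T+1)\delta^2+2\varepsilon m_{s'}\Delta^2+2\varepsilon|m_s-m_{s'}|\le3\Delta s\delta^2 .
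$$

By (3), a private mechanism valid for $b_{\theta'}$ has e-power at most $5n\Delta s\delta^2\le40\Delta\,n\mathfrak R$ on the pair $a_\theta$. Equal colors would contradict the assumed ratio. This proves (7).

**Two colors.** We may assume $80\varepsilon<1$. Take $T=1$ and $\Delta=2\varepsilon$.

By (7), all $a_{x,1}$ with $x$ near a given $x_0$ avoid the color of $b_{x_0,1}$. With only two colors, the color of $a_{x,1}$ is therefore locally constant, and hence constant on $[0,1]$. But $a_{0,1}$ and $a_{1,1}=b_{0,1}$ must have different colors. This contradiction proves $\rho_2\le80\varepsilon$.

**Three colors.** Take $\Delta=4(\varepsilon\log(1/\varepsilon))^{1/3}$, which we may assume is less than $1/40$. Put
$$
T=\lfloor\Delta/\varepsilon\rfloor-1,\qquad\Lambda=\Delta^{-2}\log(1/\varepsilon)\ge1 .
$$
Then $T\ge64\Lambda-2$.

For $k\in\{0,1,2\}$, let $\mathcal A_k$ be the set of $\theta$ for which $a_\theta$ has color $k$. Define $\mathcal B_k$ in the same way using $b_\theta$. With $\omega=e^{2\pi\mathrm i/3}$ and $d(\theta,\emptyset)=\infty$, set
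$$
g_k(\theta)=\big(\tfrac12-d(\theta,\mathcal A_k)\big)_+-\big(\tfrac12-d(\theta,\mathcal B_k)\big)_+,\qquad v(\theta)=\sum_{k=0}^2g_k(\theta)\omega^k .
$$
The map $v:\Theta\to\mathbb C$ is $6$-Lipschitz.

Suppose that $a_\theta$ has color $j$ and $b_\theta$ has color $k$. By (7), $g_j(\theta)=1/2$ and $g_k(\theta)=-1/2$. The third coefficient lies in $[-1/2,1/2]$, and the third root of unity is orthogonal to $\omega^j-\omega^k$. Consequently,
$$
\tfrac{\sqrt3}2\le|v(\theta)|\le1,\qquad\operatorname{Re}\big(v(\theta)\omega^{-j}\big)\ge\tfrac12,\qquad\operatorname{Re}\big(v(\theta)\omega^{-k}\big)\le-\tfrac12 . \tag{8}
$$
Since $\Theta$ is a rectangle and $v$ never vanishes, $v$ has a continuous argument $\vartheta:\Theta\to\mathbb R$. Along any path, $\vartheta$ changes by at most $6/(\sqrt3/2)<7$ times the length of the path.

Now let $k$ be the color of the law in (6). By (8), $v(x,1)$ makes an angle of at least $2\pi/3$ with $\omega^k$, while $v(x+1,1)$ makes an angle of at most $\pi/3$ with it. So the continuous function
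$$
x\longmapsto\vartheta(x+1,1)-\vartheta(x,1)
$$
has absolute value at least $\pi/3$ on $[0,T-1]$. It therefore has constant sign. Summing over integer $x$ gives
$$
|\vartheta(T,1)-\vartheta(0,1)|\ge T\pi/3\ge64\Lambda-2 .
$$

On the other hand, $S\le\varepsilon^{-2}$. The path $(0,1)\to(0,S)\to(T,S)\to(T,1)$ thus has length
$$
2\Delta^{-2}\log S+1\le4\Lambda+1 .
$$
Hence $64\Lambda-2\le28\Lambda+7$, which is impossible for $\Lambda\ge1$. We conclude that $\rho_3\le40\Delta$. ∎

### 3.3 Upper Bound on the Amount of Advice

We represent a pair by the point $(\mathbb E^{\mathbb P}[\phi(L)],\sigma)$ in the half-plane $\mathbb H=\mathbb R\times(0,\infty)$. Both coordinates will be means of statistics of size $O(\varepsilon)$. On pairs where $\mathfrak U$ is much smaller than $\mathfrak R$, passing from the null to the alternative moves these means approximately from $(x,y)$ to $(x+y,y)$. We need a coloring that detects this move at every scale.

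**Lemma 3.3.** There are $\gamma\in(0,1/2]$ and a four-coloring of $\mathbb H$ in which $(x,y)$ and $z'$ have different colors whenever
$$
\|z'-(x+y,y)\|_\infty\le\gamma y .
$$

*Proof.* We construct a map $\Phi$ from $\mathbb H$ to the unit sphere in $\mathbb R^3$ that sends $(x,y)$ and $(x+y,y)$ to nearly opposite points. The construction is a form of Dirac's belt trick.

Let $e(t)=(\cos t,\sin t,0)$, and let $R_w(t)$ be rotation by angle $t$ about the unit vector $w$. For $y\in[20/21,20/19]$, let $w(y)$ move smoothly on the sphere from $(0,0,1)$ to $(0,0,-1)$. On this strip, define
$$
\Phi(x,y)=R_{w(y)}(\pi x/20)\,e(\pi x).
$$
This map is smooth and periodic in $x$, so it is Lipschitz on the strip.

On both boundary lines, $\Phi(x,y)=e(\pi x/y)$. The rule $\Phi(\frac{21}{19}z)=\Phi(z)$ therefore extends $\Phi$ continuously to $\mathbb H$. Its local Lipschitz constant at height $y$ is at most $C/y$, for an absolute constant $C$.

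On the strip,
$$
|\Phi(x+y,y)+\Phi(x,y)|\le\frac{\pi y}{20}+\pi|y-1|\le\frac{2\pi}{19}<\frac13 .
$$
The same bound holds on all of $\mathbb H$, because $(x,y)\mapsto(x+y,y)$ commutes with dilations. For a small enough absolute $\gamma$, the Lipschitz bound now gives $|\Phi(z')+\Phi(x,y)|<2/3$ for every $z'$ as in the statement.

Inscribe a regular tetrahedron in the sphere. Its inradius is $1/3$, so every unit vector has inner product at least $1/3$ with some vertex. Color $z$ by the first such vertex for $\Phi(z)$. Two points of the same color then satisfy $|\Phi(z)+\Phi(z')|\ge2/3$, which proves the lemma. ∎

*Proof of Theorem 3.2.* By Lemma 2.6 with $s=1$, it suffices to construct e-variables with log-sensitivity at most $\varepsilon$ and e-power of the stated form. Taking $s=1/2$ in (4) gives
$$
\mathbb E^{\mathbb Q}[\log W]\ge n\mathfrak U/2-\log4. \tag{9}
$$
If $\varepsilon>1$, then $\mathfrak U\ge\rho(1)\mathfrak R$, so $W$ suffices. Assume from now on that $\varepsilon\le1$.

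**Two statistics.** Define $\chi(\ell)=(1-\ell)(\varepsilon-\phi(\ell))$ and $\chi(\infty)=0$. This function vanishes for $\ell\ge1+\varepsilon$ and satisfies $|\chi|\le2|\phi|\le2\varepsilon$. Let
$$
\hat z=\frac1n\sum_{i=1}^n\big(\phi(L_i),\chi(L_i)\big),\qquad x=\mathbb E^{\mathbb P}[\phi(L)].
$$
Since $\chi=(\ell-1)\phi-\varepsilon(\ell-1)$, we have $\mathbb E^{\mathbb P}[\chi(L)]=\langle\chi\rangle=\sigma$. It follows that
$$
\mathbb E^{\mathbb P}[\hat z]=(x,\sigma),\qquad\mathbb E^{\mathbb Q}[\hat z]=(x+\sigma,\ \sigma-\zeta),
$$
where $\zeta=\mathbb E^{\mathbb P}[(1-L)^2(\varepsilon-\phi(L))]$. The integrand defining $\zeta$ vanishes for $L\ge2$, so Proposition 2.3 gives
$$
0\le\zeta\le2\varepsilon(1+\sqrt2)^2H^2\le48\,\mathfrak U. \tag{10}
$$

Next, $\phi^2\le(\ell-1)\phi$ implies $\mathbb E^{\mathbb P}[\phi^2]\le\sigma$. Also,
$$
\mathbb E^{\mathbb Q}[\phi^2]=\mathbb E^{\mathbb P}[\phi^2]+\langle(\ell-1)\phi^2\rangle\le2\sigma .
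$$
Writing $z^\circ=(x+\sigma,\sigma)$ and using $|\chi|\le2|\phi|$, we obtain
$$
\mathbb E^{\mathbb Q}\|\hat z-z^\circ\|_\infty\le\zeta+5\sqrt{\sigma/n}. \tag{11}
$$

**The mechanism.** The advice is the color $k$ of $(x,\sigma)$ in Lemma 3.3. Let $\mathcal Z_k$ be that color class, put $\eta=\gamma/16$, and define
$$
D_k=n\inf_{z'=(x',y')\in\mathcal Z_k}\big\{\eta\|\hat z-z'\|_\infty-4\eta^2y'\big\},\qquad V=\frac12W+\frac18e^{D_k}.
$$
These statistics depend on the pair only through $k$ and the observed ratios. The infimum is finite because $4\eta\le1$.

Replacing one observation changes $n\hat z$ by at most $4\varepsilon$ in the sup norm. It therefore changes $D_k$ by at most $4\eta\varepsilon\le\varepsilon$. So $V$ has log-sensitivity at most $\varepsilon$.

**Validity.** Let $g$ be any of $\pm\phi,\pm\chi$. The inequality $e^r\le1+r+r^2$ for $|r|\le1$ gives
$$
\mathbb E^{\mathbb P}\big[e^{\eta(g(L)-\mathbb E^{\mathbb P}g(L))}\big]\le e^{4\eta^2\sigma}.
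$$
The point $z'=(x,\sigma)$ belongs to $\mathcal Z_k$. Evaluating the infimum there and summing over the four choices of $g$ gives $\mathbb E^{\mathbb P}[e^{D_k}]\le4$. Thus $V$ is an e-variable for $\mathbb P$.

**E-power.** If $\zeta>\gamma\sigma/4$, then (10) gives $\mathfrak U\ge\gamma\mathfrak R/192$. The result follows from (9) and $V\ge W/2$.

Suppose instead that $\zeta\le\gamma\sigma/4$. By Lemma 3.3, every $z'\in\mathcal Z_k$ satisfies $r:=\|z'-z^\circ\|_\infty>\gamma\sigma$. Then $y'\le\sigma+r\le2r/\gamma$, so $4\eta^2y'\le\eta r/2$. The triangle inequality gives
$$
D_k\ge n\eta\big(\gamma\sigma/2-\|\hat z-z^\circ\|_\infty\big).
$$
Using (11) and $5\sqrt{n\sigma}\le\gamma n\sigma/8+50/\gamma$, we conclude that
$$
\mathbb E^{\mathbb Q}[D_k]\ge\frac{\gamma^2}{128}\,n\sigma-4 .
$$
Since $\sigma\ge\mathfrak R$ and $\log V\ge D_k-\log8$, the proof is complete. ∎

The constant $c_0$ from this proof is very small, and computing the advice involves two expectations under $\mathbb P$. The theorem measures how much information a mechanism needs. It does not make that information cheap to compute.

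## 4 Sequential Setting

A *distribution-independent $\varepsilon$-DP sequential test of level $\alpha$* reads $L_1,L_2,\dots$ and rejects at a randomized stopping time $N_\alpha\in\mathbb N\cup\{\infty\}$. We require that $N_\alpha$ be $\varepsilon$-DP and that $\mathbb P(N_\alpha<\infty)\le\alpha$ for every pair. Optional stopping does not recover the loss found in Section 2.

**Theorem 4.1.** Fix $\varepsilon>0$. Every family of such tests satisfies, on every pair,
$$
\liminf_{\alpha\to0}\frac{\mathbb E^{\mathbb Q}[N_\alpha]}{\log(1/\alpha)}\ge\frac1{\mathfrak U}.
$$
There is a single $\varepsilon$-DP process, computed from the likelihood ratios, that is an e-process in its output filtration for every pair. If $N_\alpha$ is the first time it reaches $1/\alpha$, then $\mathbb E^{\mathbb Q}[N_\alpha]/\log(1/\alpha)\to1/\mathfrak U$ on every pair.

*Proof.* For the lower bound, $\mathbf 1\{N_\alpha\le n\}/\alpha$ is a distribution-independent $\varepsilon$-DP e-variable. For any $r>\mathfrak U$, Theorem 2.1(a) gives
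$$
\mathbb Q(N_\alpha\le n)\le\alpha e^{nr}+\mathbb Q\Big(\sum_{i\le n}\log f_{\lambda^*}(L_i)>nr\Big).
$$
Take $n=\lfloor(1-\beta)\log(1/\alpha)/r\rfloor$ with $\beta\in(0,1)$. As $\alpha\to0$, both terms vanish, the second by the law of large numbers. Letting $\beta\downarrow0$ and $r\downarrow\mathfrak U$ proves the bound.

For the upper bound, we batch as in [4, 9]. Split the stream into blocks of lengths $1,2,3,\dots$, and let $E_t$ be the product of $\Pi(W)$ over the blocks completed by time $t$. The blocks are disjoint and use independent noise. So $(E_t)$ is $\varepsilon$-DP and is a nonnegative supermartingale in its output filtration under every null. Ville's inequality shows that the resulting test has level $\alpha$.

Fix $0<r<\mathfrak U$, and choose $s\in(0,1)$ with $(1-2s/3)(1-s)\mathfrak U>r$. At time $t$, there are $k\le\sqrt{2t}$ completed blocks, containing $t'\ge t-k$ observations. By (5),
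$$
\log E_t\ge(1-2s/3)\Big(\sum_{i\le t'}\xi_s(L_i)+\sum_{j\le k}Z_j\Big)+k\log(s^3/4).
$$
Hoeffding's inequality controls the first sum. The second falls below $-\beta t$ with probability at most $e^{-\beta t/2}(4/3)^k$, for every $\beta>0$. Hence $\sum_t\mathbb Q(\log E_t<rt)<\infty$, and
$$
\mathbb E^{\mathbb Q}[N_\alpha]\le\frac{\log(1/\alpha)}r+1+\sum_t\mathbb Q(\log E_t<rt).
$$
Divide by $\log(1/\alpha)$, let $\alpha\to0$, and then let $r\uparrow\mathfrak U$. ∎

## 5 Conclusion

Under pure DP, likelihood ratios alone guarantee exactly the fraction $\rho(\varepsilon)$ of the optimal rate. The factor of order $\varepsilon$ lost by the distribution-independent construction of [9] is therefore unavoidable in this model. One bit of advice leaves that order unchanged, while two bits guarantee a constant fraction.

We have not determined the order of $\rho_3(\varepsilon)$, which lies between $\varepsilon$ and $(\varepsilon\log(1/\varepsilon))^{1/3}$ up to constants. The best constant fraction attainable with $K\ge4$ advice values also remains open.

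## Appendix A: Technical Lemmas

For $\lambda\in(0,1)$ and $\ell\ge0$, write $u_\lambda=1-\lambda+\lambda\ell$ and define
$$
G_\lambda(\ell)=\ell\log u_\lambda-\lambda(\ell-1),\qquad A_\lambda(\ell)=(\varepsilon-\psi(\lambda))\ell+\lambda .
$$
Also define
$$
F(\ell)=\ell\log\ell-\ell+1,\qquad F_c(\ell)=\ell\log h_c(\ell)+1-h_c(\ell).
$$
By (1), $\mathfrak R=\langle F_c\rangle$. Since $F(\ell)=\sup_{a>0}(\ell\log a+1-a)$, we have $F_c\le F$.

**Lemma A.1.** The following hold.

(i) $J(\lambda)=\langle\min(G_\lambda,A_\lambda)\rangle$.

(ii) $\lambda(\sqrt\ell-1)^2\le G_\lambda(\ell)\le\lambda(\ell-1)^2$.

(iii) $G_\lambda(\ell)$ is nondecreasing in $\lambda$.

(iv) $G_\lambda(1)=G_\lambda'(1)=0$ and $\ell G_\lambda''(\ell)=1-(1-\lambda)^2/u_\lambda^2$.

(v) $J\ge0$ on $[0,\bar\lambda/2]$.

*Proof.* Part (i) follows from $\min(G_\lambda,A_\lambda)=\ell\log f_\lambda-\lambda(\ell-1)$.

For (ii), the bounds $\lambda\log\ell\le\log u_\lambda\le\lambda(\ell-1)$ give $\lambda F\le G_\lambda\le\lambda(\ell-1)^2$. The inequality $\log\ell\ge2(1-\ell^{-1/2})$ gives $F\ge(\sqrt\ell-1)^2$.

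Part (iii) follows from $\partial_\lambda G_\lambda=(1-\lambda)(\ell-1)^2/u_\lambda$. Part (iv) is direct differentiation.

For (v), if $0<\lambda\le\bar\lambda/2$, then
$$
\psi(\lambda)\le-2\log(1-\lambda)\le-\log(1-2\lambda)\le\varepsilon.
$$
So $A_\lambda\ge0$, and (i) and (ii) apply. The case $\lambda=0$ is immediate. ∎

The next estimate is a relative of the sample complexity formula of [2].

**Lemma A.2.** If $\varepsilon\le1$, then $\sigma/4\le\mathfrak R\le\sigma$.

*Proof.* We have $F_c\le F\le(\ell-1)^2$ and $F_c\le(\ell-1)\log h_c\le\varepsilon|\ell-1|$. The smaller of these bounds is $(\ell-1)\phi(\ell)$, so $\mathfrak R\le\sigma$.

For the lower bound, apply (2) to $h=\exp((\phi(L)-\mathbb E^{\mathbb P}\phi(L))/2)$. It satisfies $\mathbb E^{\mathbb Q}[\log h]=\sigma/2$. Using $e^r\le1+r+r^2$ for $|r|\le1$, it also satisfies $\mathbb E^{\mathbb P}[h]\le1+\mathbb E^{\mathbb P}[\phi^2]/4\le e^{\sigma/4}$. ∎

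## Appendix B: Deferred Proofs

### B.1 Proof of Theorem 2.2

Write $\rho=\rho(\varepsilon)$. The definition of $\lambda_0$ gives $\varepsilon-\psi(\lambda_0)=\rho\varepsilon$. For $a\in(0,1]$, define $\lambda(a)\in[\lambda_0,1)$ by
$$
\psi(\lambda(a))=\psi(\lambda_0)-\rho\log a. \tag{12}
$$
The function $\lambda(a)$ is decreasing in $a$. We will show that $f_{\lambda(c)}$ achieves a fraction $\rho$ of the e-power of $h_c$.

**Lemma B.1.** For all $a\in(0,1]$ and $\ell\ge0$,
$$
G_{\lambda(a)}(\ell)\ge\rho(\ell\log a+1-a).
$$

*Proof.* Put $t=\lambda(a)/(1-\lambda(a))$, $t_0=\lambda_0/(1-\lambda_0)$ and $\kappa=t_0^2/(1+t_0)$. By (12),
$$
G_{\lambda(a)}(\ell)-\rho\ell\log a=\ell\log(1+t\ell)-\ell\psi(\lambda_0)+\frac t{1+t}.
$$
The convex function $z\log(1+z)$ has tangent line $\psi(\lambda_0)z-\kappa$ at $z=t_0$. Evaluating at $z=t\ell$ shows that the right side is at least $t/(1+t)-\kappa/t$.

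Regard $a$ as a function of $t\ge t_0$ through (12). It remains to prove that
$$
D(t):=\frac t{1+t}-\frac\kappa t-\rho(1-a(t))\ge0 .
$$
We have $D(t_0)=0$ and $-a'/a=(2+t)/(\rho(1+t)^2)$. With $B(t)=\kappa(1+t)^2/t^2$,
$$
(1+t)^2D'(t)=1+B(t)-(2+t)a(t).
$$

The ratio $(1+B)/((2+t)a)$ equals one at $t_0$. For $t\ge t_0$, we have $B\le1+t$ and $\rho\le t(2+t)/(1+t)^2$. The logarithmic derivative of the ratio therefore satisfies
$$
-\frac2{t(1+t)}\cdot\frac B{1+B}-\frac1{2+t}+\frac{2+t}{\rho(1+t)^2}
\ \ge\ -\frac2{t(2+t)}-\frac1{2+t}+\frac1t=0 .
$$
So the ratio is at least one, and $D'\ge0$. ∎

**Every pair satisfies $\mathfrak U\ge\rho\mathfrak R$.** Take $\lambda=\lambda(c)$. By Lemma A.1(i), it suffices to show that $A_\lambda\ge\rho F_c$ and $G_\lambda\ge\rho F_c$.

Equation (12) gives $\varepsilon-\psi(\lambda)=\rho\log(ce^\varepsilon)$. Lemma B.1 at $\ell=0$ gives $\lambda\ge\rho(1-c)$. Since $c\le h_c\le ce^\varepsilon$, we obtain $A_\lambda\ge\rho F_c$.

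For $\ell\le1$, put $a=h_c(\ell)\in[c,1]$. Lemmas A.1(iii) and B.1 give
$$
G_\lambda(\ell)\ge G_{\lambda(a)}(\ell)\ge\rho F_c(\ell).
$$

For $\ell\ge1$, Lemma A.1(iv) gives $G_\lambda''(\ell)\ge\rho/\ell=\rho F''(\ell)$. Both $G_\lambda$ and $F$ vanish at $1$, together with their first derivatives. Hence $G_\lambda\ge\rho F\ge\rho F_c$ on this range too.

**The constant cannot be improved.** Let $s=(1-\lambda_0)/\psi'(\lambda_0)$ and $w=s\delta^2$. For small $\delta>0$, consider
$$
\mathbb P=\Big(\frac12,\frac12,0\Big),\qquad\mathbb Q=\Big(\frac{1-w+\delta}2,\frac{1-w-\delta}2,w\Big).
$$
Pairs of this shape, with a different scaling, appear in [2, Section 1.3].

For small $\delta$, we may apply (2) to $h=(1+\delta,\,1-\delta,\,(1-\delta)e^\varepsilon)$. This gives
$$
\mathfrak R\ge\delta^2\big(\tfrac12+s\varepsilon\big)-O(\delta^3).
$$
By Lemma A.1(i) and (iv), uniformly over $\lambda\in(0,\bar\lambda]$,
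$$
\begin{aligned}
J(\lambda)&\le\tfrac12G_\lambda(1-w+\delta)+\tfrac12G_\lambda(1-w-\delta)+w(\varepsilon-\psi(\lambda))\\
&=\delta^2\Big[\lambda-\tfrac12\lambda^2+s(\varepsilon-\psi(\lambda))\Big]+O(\delta^3).
\end{aligned}
$$
The bound extends to $\lambda=0$ by continuity.

The bracket is concave in $\lambda$, and our choice of $s$ makes it stationary at $\lambda_0$. Its value there is $\rho(\frac12+s\varepsilon)$. Therefore $\limsup_{\delta\to0}\mathfrak U/\mathfrak R\le\rho$. ∎

### B.2 Proof of Proposition 2.3

Let $0<\lambda\le\bar\lambda\le\varepsilon$. For $\ell\le4$, Lemma A.1(ii) gives
$$
G_\lambda(\ell)\le\varepsilon(\ell-1)^2\le9\varepsilon(\sqrt\ell-1)^2 .
$$
For $\ell\ge4$, the inequality $\psi(\lambda)\ge\lambda$ gives
$$
A_\lambda(\ell)\le\varepsilon\ell\le4\varepsilon(\sqrt\ell-1)^2 .
$$
Lemma A.1(i) and continuity at $\lambda=0$ now yield $\mathfrak U\le9\varepsilon H^2$.

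For the lower bound, take $\lambda=\varepsilon/4\le1/4$. Then $\psi(\lambda)\le\lambda+\lambda/(1-\lambda)\le3\lambda$, so
$$
A_\lambda(\ell)\ge\lambda(\ell+1)\ge\lambda(\sqrt\ell-1)^2 .
$$
By Lemma A.1(ii), $G_\lambda$ satisfies the same final bound. Hence $\mathfrak U\ge J(\lambda)\ge\varepsilon H^2/4$. ∎
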